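\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{PAC-Bayesian Model Selection For Contextual Bandits\\ With Hierarchical Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With full information, a single online algorithm has regret $\mathcal{O}(\sqrt{T(1+\KL(Q\|P))})$ against every posterior $Q$. With bandit feedback, this is known to be impossible for some priors $P$. We prove that it is possible, up to $\sqrt K$ and logarithmic factors, for every hierarchical prior with polynomially many states per node. The hierarchy may have any shape, and the contexts and losses may be chosen by an oblivious adversary. More generally, we define the width of a prior and, for a fixed number of actions, determine the worst-case price of adaptation at every width up to logarithmic factors. One consequence is a $\sqrt T$ regret bound that adapts to the mutual information between contexts and actions. Another is that, without a margin condition, nonparametric contextual bandits can adapt to unknown smoothness at only logarithmic cost.
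\end{abstract}

\section{Introduction}

In a contextual bandit problem \cite{auer02}, a learner repeatedly sees a context, chooses one of $K$ actions and observes the loss of that action alone. Its regret after $T$ rounds is measured against policies, which map contexts to actions. A prior $P$ over policies specifies which of them count as simple. Ideally, one algorithm would have regret of order $\sqrt{KT(1+\KL(Q\|P))}$ against every distribution $Q$ over policies. For priors that encode nested policy classes, this is the model selection problem posed by Foster et al.\ \cite{foster20}. Marinov and Zimmert \cite{marinov21} showed that it has no solution in general. Their stochastic counterexample uses an unstructured set of policies, which leaves the question open for the structured priors used in PAC-Bayesian analyses.

For example, the contexts could be hospitals and the actions could be treatments. A natural prior says that a hospital tends to agree with its region, and a region with its country. If one treatment is best everywhere, the learner should pay for a single bandit problem. If twenty hospitals are exceptions, it should pay for about twenty, without being told this number. Seldin et al.\ \cite{seldin11} pursued this goal with a PAC-Bayesian bound involving the mutual information between contexts and actions, but their bound decays only as $t^{-1/3}$ per round.

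We answer the question for all hierarchical priors. Our starting point is the analysis of lifelong bandits by Flynn et al.\ \cite{flynn22}. They clip the importance weights to obtain one supermartingale that runs through many adaptively sampled tasks, and they apply one change of measure to a hierarchical prior. The resulting bound needs no lower limit on the action probabilities. Its complexity term splits into a sum over tasks, while its confidence term is paid only once. We use a bound of this kind to run many local searches for better policies at a small total cost.

Two obstacles have to be overcome. First, finding a complex policy takes more exploration than the learner can afford when a simple policy is best. We show that, under a hierarchical prior, every posterior can be cut into few pieces of small complexity, so that it is enough to test a random sample of pieces. Second, any increase in exploration must be paid for. Here we adopt the scheme that Zhang \cite{zhang26} introduced for switching regret, in which the learning rate doubles only after local searches have earned enough reward.

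We establish the following results.
\begin{enumerate}
\item We give an algorithm whose regret is $\Ot(\sqrt{KT(W+\KL(Q\|P))})$ for all $Q$ simultaneously, with high probability. Here $W$ is the width of $P$, which is logarithmic in the number of states per node of a hierarchical prior.
\item We extend this to a trade-off between simple and complex posteriors, and prove a matching lower bound.
\item We derive bounds that adapt to mutual information, to cut size in a graph and to H\"older smoothness.
\end{enumerate}

\section{PAC-Bayesian Regret Bounds}

We first recall what is known for general priors. Let $\{1,\dots,N\}$ be the set of contexts and let $\mathcal A$ be a set of $K\ge2$ actions. A policy is an element $\pi\in\mathcal A^N$. Round $t$ has a context $x_t$ and a loss function $\ell_t:\mathcal A\to[0,1]$. For a distribution $q$ over actions and a distribution $Q$ over policies, write $\ell_t(q)=\E_{a\sim q}[\ell_t(a)]$ and $\ell_t(Q)=\E_{\pi\sim Q}[\ell_t(\pi(x_t))]$. A learner that plays $a_1,\dots,a_T$ has regret
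\[
\Reg(Q)=\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(Q)\big).
\]
We identify a policy with the point mass on it. The following full-information result is our benchmark.

\begin{theorem}[\cite{orabona16}]
Suppose that all of $\ell_t$ is revealed after round $t$. There is an absolute constant $c$ such that, for every $P$ and $T$, some learner satisfies $\E[\Reg(Q)]\le c\sqrt{T(1+\KL(Q\|P))}$ for every sequence and every $Q$.
\end{theorem}

With bandit feedback, one can run EXP4 \cite{auer02} with a learning rate tuned to a guess $B\ge1$ of the divergence. The regret is then of order
\begin{equation}\label{eq:exp4}
\sqrt{KT}\left(\sqrt B+\frac{\KL(Q\|P)}{\sqrt B}\right).
\end{equation}
If the divergence may lie anywhere between $1$ and $N$, every choice of $B$ misses the ideal bound by a factor of order at least $N^{1/4}$ somewhere in this range. For general priors, a trade-off of the form (\ref{eq:exp4}) is unavoidable \cite{marinov21}.

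\section{PAC-Bayesian Regret Bounds for Hierarchical Priors}

\subsection{Problem Setup}

The learner knows $T$ and $P$. In round $t$ it sees $x_t$, plays $a_t$ and observes only $\ell_t(a_t)$.

A \emph{hierarchical prior with $H$ states} is defined on a finite rooted tree whose leaves are the contexts. We number the contexts in depth-first order, so the leaves below any node form an interval. Each internal node has a state from a set of size at most $H$, and the state of each leaf is an action. The state of the root is drawn from a hyperprior. The state of every other node is drawn from an arbitrary distribution that depends on that node and on the state of its parent. The prior $P$ is the joint distribution of the leaves. A tree of depth one gives the lifelong learning model of \cite{pentina14,flynn22} with finitely many candidate priors, where the contexts are the tasks.

We also use a second, balanced tree. Start from $\{1,\dots,N\}$ and repeatedly cut each interval into two whose sizes differ by at most one, stopping at singletons. We call all the resulting intervals \emph{cells}. Each cell has a depth between $0$ and $L=\lceil\log_2N\rceil$, and cells of equal depth are disjoint. For a cell $I$, let $Q_I$ denote the marginal of $Q$ on $\mathcal A^I$.

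\subsection{Assumptions}

We assume that the adversary is oblivious, meaning that $(x_t,\ell_t)_{t\le T}$ is fixed before the first round. By conditioning, this covers i.i.d.\ contexts and losses. The assumption cannot be dropped. Our results include adaptation to an unknown number of switches, which is impossible against an adaptive adversary \cite{marinov21}.

We need only one property of the prior. Let $W\ge\max\{1,\ln K\}$. We say that $P$ has \emph{width} $W$ if there is a \emph{local prior} $P_I$ on $\mathcal A^I$ for each cell $I$ such that
\begin{equation}\label{eq:width}
\sum_{i=1}^k\KL(Q_{I_i}\|P_{I_i})\le2\KL(Q\|P)+kW
\end{equation}
for every $Q$ and all pairwise disjoint cells $I_1,\dots,I_k$ with at least two contexts each. For singletons we take $P_I$ to be uniform. Every prior has width $\max\{1,N\ln K\}$, so the question is how small $W$ can be.

\subsection{Main Results}

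We prepare for the main theorem in two steps. Lemma \ref{lem:clip} is a PAC-Bayesian bound for a learner that uses clipped importance weights. Lemmas \ref{lem:width} and \ref{lem:partition} show how to cut a posterior into simple pieces. We begin with the standard change of measure inequality.

\begin{lemma}[Compression Lemma \cite{donsker75}]\label{lem:dv}
For distributions $q,p$ on a finite set and any real function $f$, we have $\E_q[f]\le\KL(q\|p)+\ln\E_p[e^f]$.
\end{lemma}

A \emph{Gibbs learner} has a finite set of experts, a prior $P_0$ on them and a rate $\gamma>0$. It works only in certain rounds, which we call \emph{live}. In a live round, each expert $e$ recommends a distribution $\xi_t^e$ over actions. Both the recommendations and whether the round is live are determined by $x_t$ and the past. The learner proposes $q_t=\E_{e\sim w_t}[\xi_t^e]$. It is selected with probability $1/\Lambda$, where $\Lambda\ge1$, and in that case $a_t$ is drawn from $q_t$. Its estimates and weights are
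\[
\widehat\ell_t(a)=\frac{\ell_t(a)\,\mathbb I\{\text{selected},\,a_t=a\}}{q_t(a)/\Lambda+\gamma},
\qquad
w_t(e)\propto P_0(e)\exp\Big(-\gamma\sum_{\text{live }u<t}\widehat\ell_u(\xi_u^e)\Big),
\]
where $\widehat\ell_t$ is extended linearly to distributions. The importance weight is capped at $1/\gamma$. This smooth form of clipping is known as implicit exploration \cite{kocak14,neu15}.

\begin{lemma}\label{lem:clip}
Let $\beta>0$ and let $n_t$ be the number of live rounds up to round $t$. With probability at least $1-2e^{-\beta}$, for all $t$ and all distributions $Q$ over experts,
\[
\sum_{\text{live }u\le t}\big(\ell_u(q_u)-\E_{e\sim Q}[\ell_u(\xi_u^e)]\big)\le\frac{2(\KL(Q\|P_0)+\beta)}{\gamma}+\frac32\gamma K\Lambda n_t .
\]
\end{lemma}

\begin{proof}
Sums and products over $u$ run over live rounds up to $t$, and $\E_u$ denotes expectation given the past. Let $p=q_u(a)/\Lambda$. If $p>0$, put $z=\gamma\ell_u(a)/p$. Then $\gamma\ell_u(a)/(p+\gamma)\le z/(1+z)\le\ln(1+z)$, so
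\[
\E_u\big[e^{\gamma\widehat\ell_u(a)}\big]\le1+pz=1+\gamma\ell_u(a).
\]
The bound $1+\gamma\ell_u(a)$ also holds when $p=0$. By Jensen's inequality, $\E_u[e^{\gamma\widehat\ell_u(\xi_u^e)}]\le e^{\gamma\ell_u(\xi_u^e)}$. Hence
\[
\E_{e\sim P_0}\Big[\exp\Big(\gamma\sum_u\big(\widehat\ell_u(\xi_u^e)-\ell_u(\xi_u^e)\big)\Big)\Big]
\]
is a nonnegative supermartingale that starts at $1$. By Ville's inequality it stays below $e^\beta$ with probability at least $1-e^{-\beta}$. On that event, Lemma \ref{lem:dv} gives
\begin{equation}\label{eq:one}
\gamma\sum_u\E_Q\big[\widehat\ell_u(\xi_u^e)-\ell_u(\xi_u^e)\big]\le\KL(Q\|P_0)+\beta .
\end{equation}

Next, let $Z_u=\E_{e\sim w_u}[e^{-\gamma\widehat\ell_u(\xi_u^e)}]$. Jensen's inequality gives $Z_u\le\sum_aq_u(a)e^{-\gamma\widehat\ell_u(a)}$. For each action,
\[
q_u(a)\E_u[\widehat\ell_u(a)]\ge q_u(a)\ell_u(a)-\gamma\Lambda,
\qquad
q_u(a)\E_u[\widehat\ell_u(a)^2]\le\Lambda .
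\]
Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain $\E_u[Z_u]\le\exp(-\gamma\ell_u(q_u)+\frac32\gamma^2K\Lambda)$. The product of the $Z_u$ equals $\E_{P_0}[\exp(-\gamma\sum_u\widehat\ell_u(\xi_u^e))]$. By Lemma \ref{lem:dv} and Ville's inequality, with probability at least $1-e^{-\beta}$ we have, for all $t$ and $Q$,
\[
-\gamma\sum_u\E_Q[\widehat\ell_u(\xi_u^e)]-\KL(Q\|P_0)\le\ln\prod_uZ_u\le-\gamma\sum_u\ell_u(q_u)+\frac32\gamma^2K\Lambda n_t+\beta .
\]
Adding (\ref{eq:one}) and dividing by $\gamma$ completes the proof.
\end{proof}

The next lemma extends the two-level decomposition of the KL divergence in \cite{pentina14,flynn22}. The depth and the degrees of the tree play no role.

\begin{lemma}\label{lem:width}
A hierarchical prior with $H$ states has width $\max\{1,\ln K,\ln H\}$.
\end{lemma}

\begin{proof}
Let $\widetilde P$ be the joint prior on the states $z$ of all nodes. For a cell $I$ with at least two contexts, let $\tau_I$ be the smallest connected subtree that contains the leaves in $I$. Its top node is internal. Let $\widetilde P_I$ draw the state of this node uniformly, and the other states of $\tau_I$ from the conditional distributions of the prior. Let $P_I$ be the marginal of $\widetilde P_I$ on $I$.

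We may assume that $\KL(Q\|P)<\infty$. Extend $Q$ to a distribution $\widetilde Q$ on all states by drawing the internal states from $\widetilde P$ conditioned on the leaves. Then $\KL(\widetilde Q\|\widetilde P)=\KL(Q\|P)$. Order the nodes so that parents precede their children. By the chain rule, $\KL(Q\|P)=\sum_v\kappa_v$, where
\[
\kappa_v=\E_{\widetilde Q}\Big[\KL\big(\widetilde Q(z_v\mid z_{<v})\,\big\|\,\widetilde P(z_v\mid z_{\mathrm{parent}(v)})\big)\Big]\ge0
\]
and the second argument is the hyperprior when $v$ is the root.

Now apply the chain rule within $\tau_I$. The top node contributes at most $\ln H$. Every other node $v$ is conditioned on a subset of $z_{<v}$ that includes its parent, so by convexity it contributes at most $\kappa_v$. Marginalising to the leaves cannot increase the divergence. Therefore
\[
\KL(Q_I\|P_I)\le\ln H+\sum_{v\in\tau_I,\ v\text{ not the top}}\kappa_v .
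\]
A node $v$ appears in this sum only if $I$ contains both a leaf below $v$ and a leaf that is not below $v$. The leaves below $v$ form an interval, so $I$ must contain an endpoint of that interval. At most two disjoint cells can do so. Summing over $I_1,\dots,I_k$ gives (\ref{eq:width}).
\end{proof}

\begin{lemma}\label{lem:partition}
If $P$ has width $W$, then for every $Q$ the contexts can be partitioned into at most $1+2L\,\KL(Q\|P)/W$ cells, each of which satisfies $\KL(Q_I\|P_I)\le2W$.
\end{lemma}

\begin{proof}
Starting from the largest cell, replace a cell by its two children whenever its divergence exceeds $2W$. Singletons are never split, since $\ln K\le W$. Let $k$ be the number of split cells that have no split child. These cells are disjoint, so (\ref{eq:width}) gives $2Wk\le2\KL(Q\|P)+kW$, that is, $k\le2\KL(Q\|P)/W$. Every split cell contains one of them and has depth less than $L$. There are thus at most $Lk$ splits, and each adds one cell to the partition.
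\end{proof}

We can now state our upper bound. The algorithm and the proof are in Sect.\ \ref{sec:alg}.

\begin{theorem}\label{thm:main}
Let $P$ have width $W$, let $B\ge1$ and $\delta\in(0,1]$, and put $\iota=\ln(4NT/\delta)$. There is a learner such that, for every sequence $(x_t,\ell_t)_{t\le T}$, with probability at least $1-\delta$ and for all posteriors $Q$ simultaneously,
\begin{equation}\label{eq:main}
\Reg(Q)\le c\,\iota^5\sqrt{KT}\left(\sqrt B+\sqrt{\KL(Q\|P)}+\frac{\min\{\KL(Q\|P),W\}}{\sqrt B}\right),
\end{equation}
where $c$ is an absolute constant. In particular, the choice $B=W$ gives
\[
\Reg(Q)\le3c\,\iota^5\sqrt{KT\,(W+\KL(Q\|P))}.
\]
\end{theorem}

In contrast with (\ref{eq:exp4}), the penalty for a wrong guess stops growing once the divergence reaches the width. Our second theorem shows that it does grow up to that point. The proof, given in the appendix, adapts the construction of \cite{marinov21}. It uses only $T$ contexts, so that the factors of $\ln N$ in (\ref{eq:main}) are harmless.

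\begin{theorem}\label{thm:lower}
Let $K=3$, $N=T$ and $D\ge2\ln T+16$. There are a hierarchical prior $P$ of width $D$ and a policy $\pi_0$ with $P(\pi_0)\ge1/2$ for which the following holds. For any learner, let $R$ be the supremum of $\E[\Reg(\pi_0)]$ over all sequences. Let $R'$ be the supremum of $\E[\Reg(\pi)]$ over all sequences and all policies with $\KL(\pi\|P)\le D+1$. Then
\[
R'\ge2^{-14}\min\{T,\,DT/R\}.
\]
\end{theorem}

A prior of width $D$ also has every larger width. Taking $R\le\sqrt{BT}$ and any admissible $D\le W$ shows that the last term of (\ref{eq:main}) is necessary, up to the trivial bound $T$. The middle term is necessary even if the divergence is known. Indeed, $s\le T/K$ unrelated contexts with $\lfloor T/s\rfloor$ rounds each force regret $\Omega(\sqrt{sKT})$ \cite{auer02}, and under the uniform prior on $\mathcal A^s$ every policy has divergence $s\ln K$. For fixed $K\ge3$, (\ref{eq:main}) is therefore the best trade-off that holds for all priors of width $W$, up to logarithmic factors.

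\section{An Algorithm For Hierarchical Priors}\label{sec:alg}

\subsection{Randomised Local Search}

Define
\[
J=\lfloor\log_2T\rfloor,\quad
\Lambda=1+(L+1)(J+1),\quad
\beta=\ln\frac{5\Lambda NT^2}{\delta},\quad
\eta_0=\sqrt{\frac{B\beta}{KT}} .
\]
The algorithm runs in phases with rates $\eta=\eta_0,2\eta_0,4\eta_0,\dots$. The \emph{budget} of a phase is $U=\eta K\Lambda T$. Note that $\Lambda\ge2$, $\beta\ge2$ and
\begin{equation}\label{eq:budget}
\beta/\eta\le U/2,\qquad U\ge\Lambda\sqrt{\beta T}.
\end{equation}

Each phase starts afresh. For every cell $I$ and every $j\in\{0,\dots,J\}$, the pair $(I,j)$ is declared \emph{active} with probability $2^{-j}$, independently of all other pairs. The phase then runs $\Lambda$ Gibbs learners, which we call layers.
\begin{itemize}
\item \emph{Layer $0$} is the main learner. Its experts are the policies, its prior is $P$, its rate is $\eta$, and every round is live. Its proposal is $q_t^0$.
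\item \emph{Layer $(k,j)$}, for $0\le k\le L$ and $0\le j\le J$, has rate $2^j\eta$. It uses the cells $I$ of depth $k$ for which $(I,j)$ is active. A round is live if $x_t$ lies in such a cell and this is among the first $\lfloor T/2^j\rfloor$ visits to that cell in the phase. In other rounds the layer proposes $q^0_t$.

An expert assigns to each of these cells either an element of $\mathcal A^I$ or the symbol ``copy''. It recommends the assigned action for $x_t$, or $q_t^0$ in the case of ``copy''. The prior is a product over cells. Each factor gives ``copy'' probability $N/(N+1)$ and spreads the rest according to $P_I$.
\end{itemize}

Each round has three steps.
\begin{enumerate}
\item Select a layer $\lambda_t$ uniformly at random and draw $a_t$ from its proposal $q_t^{\lambda_t}$.
\item Update the layers. Only the selected layer can have a nonzero loss estimate.
\item Update the \emph{credit} $C_t=\sum_{u\le t}(\Lambda\,\mathbb I\{\lambda_u=0\}-1)\,\ell_u(a_u)$, where the sum is over the current phase. If $C_t\ge16\beta U$, the phase is \emph{complete} and the next one begins.
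\end{enumerate}

The credit estimates how much loss the algorithm has saved relative to the main learner. For a hierarchical prior, the exponential weights factorise over the leaves. All proposals can therefore be computed by the sum-product algorithm, in time per round polynomial in the size of the tree, $H$, $K$ and $\ln T$.

\subsection{Analysis of One Phase}

Fix a phase and condition on everything that precedes it. For the analysis, let the phase continue until round $T$ whatever the credit. The real phase is an initial segment of this process. Sums over $u\le t$ start at the first round of the phase.

Let $n_I(t)$ be the number of visits to $I$ in the phase up to round $t$. The best local improvement on the main learner is
\[
G_I(t)=\max_{Q':\,\KL(Q'\|P_I)\le2W}\ \sum_{u\le t:\,x_u\in I}\big(\ell_u(q^0_u)-\ell_u(Q')\big).
\]
Let $\Gamma_s(t)$ be the largest sum of $G_I(t)$ over at most $s$ disjoint cells. Put $V=2W+\ln(N+1)$ and $v=4V/\eta$, and define
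\[
Y_t=\sum_{(I,j)\text{ active},\ n_I(t)\le T/2^j}\big(G_I(t)-2^{-j-1}v\big)_+ .
\]
We will see that $Y_t$ is the part of the improvement that the layers collect. First we show that a large total improvement cannot be missed.

\begin{lemma}\label{lem:detect}
For fixed $t$ and $s$, with probability at least $1-e^{-\beta}$,
\[
\Gamma_s(t)\le4Y_t+10\beta v+\sqrt{32\,v\,s\,Y_t}.
\]
\end{lemma}

\begin{proof}
The main learner updates only on its own draws. Its proposals are thus a function of the fixed sequence, the selections $\lambda_u$ and its own randomness, all of which are independent of the activations. Condition on these proposals. This fixes every $G_I=G_I(t)$. It also fixes a family of cells that attains $\Gamma=\Gamma_s(t)$. We may assume that $\Gamma>0$ and that $G_I>0$ throughout the family. Write $n_I=n_I(t)$, and put each cell of the family into the first class that applies.
\begin{enumerate}
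\item[(a)] $G_I\ge v$. The pair $(I,0)$ is always active and contributes at least $G_I/2$ to $Y_t$. The total improvement in this class is at most $2Y_t$.
\item[(b)] $G_I<\Gamma/(2s)$. The total is at most $\Gamma/2$.
\item[(c)] $G_I<2vn_I/T$. The cells are disjoint, so the total is at most $2v$.
\item[(d)] All other cells. Call their total $S$.
\end{enumerate}
For a cell in class (d), let $j_I=\lceil\log_2(v/G_I)\rceil$. Then
\[
1<v/G_I\le2^{j_I}<2v/G_I\le T/n_I\le T,
\]
so $j_I\le J$ and $n_I\le T/2^{j_I}$. If $(I,j_I)$ is active, it contributes at least $G_I/2\ge\Gamma/(4s)$ to $Y_t$. The number $X$ of such active pairs therefore satisfies $X\le4sY_t/\Gamma$.

On the other hand, $X$ is a sum of independent Bernoulli variables with mean $\mu\ge S/(2v)$. Since $\E[e^{-X}]\le e^{-\mu/2}$, Markov's inequality gives $X\ge\mu/2-\beta$ with probability at least $1-e^{-\beta}$. In that case $S\le4v(\beta+4sY_t/\Gamma)$. Adding the four classes and using $\beta\ge2$, we get
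\[
\Gamma\le4Y_t+10\beta v+32\,v\,s\,Y_t/\Gamma .
\]
The claim follows because $y\le a+b/y$ implies $y\le a+\sqrt b$ for $y>0$ and $a,b\ge0$.
\end{proof}

\begin{lemma}\label{lem:phase}
Let $\rho(Q)$ be the regret against $Q$ during the real phase. Write $D=\KL(Q\|P)$, and let $s$ be the size of the partition in Lemma \ref{lem:partition}. With probability at least $1-\delta/T$, for all $Q$,
\begin{align}
\rho(Q)&\le2D/\eta+7\beta U,\label{eq:any}\\
\rho(Q)&\le2D/\eta-14\beta U\qquad\text{if the phase is completed},\label{eq:done}\\
\rho(Q)&\le91\beta\Lambda U+40\beta V/\eta+54\Lambda\sqrt{\beta sVKT}.\label{eq:local}
\end{align}
\end{lemma}

\begin{proof}
We use four kinds of event.
\begin{enumerate}
\item[(i)] Lemma \ref{lem:clip} holds for every layer. We apply it conditionally on the activations.
\item[(ii)] Lemma \ref{lem:detect} holds for every $t\le T$ and $s\le N$.
\item[(iii)] Every layer $(k,j)$ has at most $2\beta T/2^j$ live rounds. After division by $T/2^j$, the number of live rounds is at most
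\[
X=\sum_{I\text{ of depth }k}\mathbb I\{(I,j)\text{ active}\}\min\{1,2^jn_I(T)/T\}.
\]
The terms are independent and lie in $[0,1]$, and $\E[X]\le1$. Hence $\E[e^X]\le e^{e-1}$, and $X\le2+\beta\le2\beta$ except with probability $e^{-\beta}$.
\item[(iv)] For all $t$,
\[
\sum_{u\le t}\Lambda\,\mathbb I\{\lambda_u=0\}\ell_u(a_u)\le\sum_{u\le t}\ell_u(q_u^0)+U,
\qquad
C_t\ge\frac1\Lambda\sum_\lambda\sum_{u\le t}\big(\ell_u(q^0_u)-\ell_u(q_u^\lambda)\big)-U .
\]
Each inequality bounds a martingale whose increments lie in intervals of length $\Lambda$. By the maximal Hoeffding--Azuma inequality and (\ref{eq:budget}), each fails with probability at most $e^{-\beta}$.
\end{enumerate}
The total failure probability is at most $(3\Lambda+1+NT)e^{-\beta}\le\delta/T$. Assume that all these events hold, and let $t$ be the last round of the real phase.

Consider layer $\lambda=(k,j)$, whose rate is $\gamma=2^j\eta$. Let $\mathcal S$ be the set of its cells $I$ for which $(I,j)$ contributes a positive term to $Y_t$, and let $Y_t^\lambda$ be the sum of these terms. Take the product posterior that uses a maximiser of $G_I(t)$ on each $I\in\mathcal S$ and ``copy'' elsewhere. Its divergence from the prior of the layer is at most
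\[
|\mathcal S|V+N\ln(1+1/N)\le|\mathcal S|V+1 .
\]
Every visit so far to a cell of $\mathcal S$ was live, and $2V/\gamma=2^{-j-1}v$. So (i), (iii) and (\ref{eq:budget}) give
\[
\sum_{u\le t}\big(\ell_u(q_u^0)-\ell_u(q_u^\lambda)\big)\ge Y_t^\lambda-\frac{2(1+\beta)}{\gamma}-3\beta U\ge Y_t^\lambda-4\beta U .
\]
It is essential here that the confidence term is paid once for the whole layer, however many cells it has. Averaging over layers and using (iv), we obtain
\begin{equation}\label{eq:credit}
C_t\ge Y_t/\Lambda-5\beta U\ge-5\beta U .
\end{equation}

Let $\rho^0(Q)=\sum_{u\le t}(\ell_u(q_u^0)-\ell_u(Q))$. By (iv), (i) and (\ref{eq:budget}),
\[
\rho(Q)\le\rho^0(Q)+U-C_t,\qquad\rho^0(Q)\le2D/\eta+\tfrac52U .
\]
Combining these with (\ref{eq:credit}) gives (\ref{eq:any}). Combining them with $C_t\ge16\beta U$ gives (\ref{eq:done}).

Finally, the stopping rule ensures that $C_t\le16\beta U+\Lambda\le17\beta U$. By (\ref{eq:credit}), $Y_t\le22\beta\Lambda U$. The loss of $Q$ on a cell depends only on $Q_I$, so Lemma \ref{lem:partition} gives $\rho^0(Q)\le\Gamma_s(t)$. Hence $\rho(Q)\le\Gamma_s(t)+6\beta U$. Substituting the bound on $Y_t$ into (ii) gives (\ref{eq:local}).
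\end{proof}

\subsection{Combining the Phases}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are at most $T$ phases, so Lemma \ref{lem:phase} holds for all of them with probability at least $1-\delta$. The number of phases is in fact $\mathcal O(\iota)$. Completing a phase requires $16\beta U\le\Lambda T$ and hence $\eta\le1/K$, whereas $\eta_0\ge1/\sqrt{KT}$. We also have $\beta,L=\mathcal O(\iota)$, $\Lambda=\mathcal O(\iota^2)$ and $V\le3\iota W$.

Fix $Q$ with $D=\KL(Q\|P)<\infty$, and let $\eta_*=\max\{\eta_0,\sqrt{D/(KT)}\}$. Call a phase \emph{early} if $\eta<\eta_*$ and \emph{late} otherwise.

If there are late phases, apply (\ref{eq:any}) to the last one and (\ref{eq:done}) to the others. The terms $2D/\eta$ sum to at most $4D/\eta_*$. If there are at least two late phases, the term $7\beta U$ of the last one is cancelled by its predecessor, because budgets double. If there is only one, its rate is at most $2\eta_*$. In either case the late phases contribute at most
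\[
4D/\eta_*+14\beta\Lambda\eta_*KT=\mathcal O\big(\iota^4\sqrt{KT}(\sqrt B+\sqrt D)\big).
\]

If there are early phases, then $\eta_*=\sqrt{D/(KT)}$. Summing geometric series over these phases gives
\[
\sum U\le2\Lambda\sqrt{DKT},\qquad\sum1/\eta\le2\sqrt{KT/B}.
\]
If $D\le W$, then by (\ref{eq:any}) they contribute at most $4D\sqrt{KT/B}+14\beta\Lambda\sqrt{DKT}$. If $D>W$, then $sV=\mathcal O(\iota^2D)$ by Lemma \ref{lem:partition}, and by (\ref{eq:local}) they contribute
\[
\mathcal O\big(\iota^5\sqrt{DKT}+\iota^2W\sqrt{KT/B}\big).
\]
Adding the early and late phases gives (\ref{eq:main}).
\end{proof}

\section{Applications}

We apply Theorem \ref{thm:main} with $B=W$ to three priors. In this section $\Ot$ hides factors that are polylogarithmic in $N$, $K$, $T$ and $1/\delta$. We say that a node \emph{inherits} its state if it takes the state of its parent with probability $N/(N+1)$ and a uniformly random state otherwise. The state of the root is always uniform.

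\paragraph{Mutual information.}
Let $Q_x$ be the action distribution of $Q$ at context $x$, and let $\bar Q=\frac1N\sum_xQ_x$. The mutual information between a uniformly random context and its action is $\mathcal I(Q)=\frac1N\sum_x\KL(Q_x\|\bar Q)$.

\begin{corollary}\label{cor:mi}
There is a polynomial-time learner such that, with probability at least $1-\delta$ and for all $Q$,
\[
\Reg(Q)=\Ot\Big(\sqrt{KT\,(1+N\mathcal I(Q))}\Big).
\]
\end{corollary}

\begin{proof}
Let the state of the root be an action, and let every context inherit it. Then $H=K$. A policy that differs from a constant in at most $s$ contexts has divergence at most $1+\ln K+s\ln(K(N+1))$. The regret against it is therefore $\Ot(\sqrt{KT(1+s)})$.

Regret is linear in the marginals $Q_x$, so it suffices to reproduce them by a mixture of such policies. Draw $b\sim\bar Q$ and, independently, $\omega$ uniformly from $[0,1]$. Put $\theta_{x,b}=(1-Q_x(b)/\bar Q(b))_+$. Set $\pi(x)=b$ if $\omega\ge\theta_{x,b}$, and otherwise draw $\pi(x)$ with probabilities proportional to $(Q_x-\bar Q)_+$. The distribution of $\pi(x)$ is $\min\{Q_x,\bar Q\}+(Q_x-\bar Q)_+=Q_x$.

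Let $s$ be the number of contexts with $\omega<\theta_{x,b}$. Since $y\ln y-y+1\ge\frac12(1-y)_+^2$ for $y\ge0$,
\[
\E[s\omega]=\frac12\sum_x\sum_b\bar Q(b)\theta_{x,b}^2\le N\mathcal I(Q).
\]
The event $\omega<1/N$ contributes at most $1$ to $\E[\sqrt s]$. On its complement we apply the Cauchy--Schwarz inequality to $\sqrt{s\omega}\cdot\omega^{-1/2}$. This gives $\E[\sqrt s]\le1+\sqrt{N\mathcal I(Q)\ln N}$.
\end{proof}

This bound is optimal up to logarithmic factors. A policy with $s$ exceptional contexts has $N\mathcal I\le1+s\ln(K(N+1))$, and $s\le T/K$ unrelated contexts force regret $\Omega(\sqrt{sKT})$.

\paragraph{Contexts on a graph.}
Suppose that the contexts are the vertices of a known connected graph. Let $\phi(\pi)$ be the number of edges whose ends receive different actions.

\begin{corollary}\label{cor:graph}
There is a polynomial-time learner such that, with probability at least $1-\delta$ and for all $\pi$, $\Reg(\pi)=\Ot(\sqrt{KT(1+\phi(\pi))})$.
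\end{corollary}

\begin{proof}
Take a rooted spanning tree and let each vertex inherit an action. Attach to each vertex a leaf that repeats this action. Then $H=K$ and $\KL(\pi\|P)\le1+\ln K+\phi(\pi)\ln(K(N+1))$.
\end{proof}

\paragraph{Unknown smoothness.}
Now let the pairs $(z_t,\ell_t)$ be i.i.d., where the covariate $z_t\in[0,1]^d$ has an arbitrary distribution, and let $f_a(z)=\E[\ell_t(a)\mid z_t=z]$. Suppose that each $f_a$ lies in a H\"older ball of order $\alpha>0$. We use two standard consequences, for some constant $C$. First, $|f_a(z)-f_a(z')|\le C\|z-z'\|_\infty^{\min\{\alpha,1\}}$. Second, on every cube of side $h$, $f_a$ is within $Ch^\alpha$ of a polynomial of degree at most $\alpha$.

\begin{corollary}\label{cor:smooth}
Fix $K$ and $d$. There is a learner, which knows neither $\alpha$ nor $C$, such that for every $\alpha>0$, every $C$ and every $T\ge e^\alpha$,
\[
\E\Big[\sum_{t=1}^T\big(f_{a_t}(z_t)-\min_af_a(z_t)\big)\Big]=\Ot\Big(T^{\frac{\alpha+d}{2\alpha+d}}\Big).
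\]
The hidden constant depends on $K,d,\alpha,C$, and the power of the logarithm depends on $d$.
\end{corollary}

\begin{proof}
Let the contexts be the dyadic cubes of side $2^{-\lceil\log_2T\rceil}$, ordered so that every larger dyadic cube is an interval. Let $c_x$ be the centre of context $x$, and let $r=\lceil\ln T\rceil$. Let $\mathcal G$ be the set of policies $x\mapsto\arg\min_ap_a(c_x)$, where the $p_a$ are polynomials of degree at most $r$ and ties are broken in a fixed order.

Such a policy is determined by the signs of $m=N\binom K2$ linear functions of at most $K(r+1)^d$ coefficients. An arrangement of $m$ hyperplanes in $\mathbb R^n$ has at most $(2m+1)^n$ faces. Hence $\ln|\mathcal G|\le K(r+1)^d\ln(K^2N)$, which is polylogarithmic in $T$.

Take a chain of $N$ nodes that inherit states in $\mathcal G$. Attach leaf $x$ to the $x$th node, and give it the action $g(x)$ when that node has state $g$. A policy that follows a member of $\mathcal G$ on each of $s$ intervals has divergence at most $1+s\ln((N+1)|\mathcal G|)$.

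Let $h$ be the smallest power of two that is at least $T^{-1/(2\alpha+d)}$. On each dyadic cube of side $h$, use the member of $\mathcal G$ defined by the approximating polynomials. The resulting policy has excess mean loss at most $2C(h^\alpha+T^{-\min\{\alpha,1\}})$ at every covariate. By Theorem \ref{thm:main} with $\delta=1/T$, the expected regret against it is $\Ot(\sqrt{Th^{-d}})$. Both contributions are at most of the stated order.
\end{proof}

This exponent is minimax optimal even when $\alpha$ is known \cite{rigollet10,hu22}.

\section{Related Work}

PAC-Bayesian bounds for bandits were introduced by Seldin et al.\ \cite{seldin11,seldin12}. Their analysis controls the variance through forced exploration, which leads to the $t^{-1/3}$ rate. In \cite{seldin11} the losses are stochastic and the mutual information is that of the learner's own policy, whereas Corollary \ref{cor:mi} holds for every comparator. Hierarchical PAC-Bayesian bounds for lifelong learning appear in \cite{pentina14}, and were extended to bandit tasks in \cite{flynn22}. These are generalisation bounds and do not control regret. Lemma \ref{lem:clip} combines the argument of \cite{flynn22} with the implicit exploration analysis of \cite{neu15}. A related offline bound is given in \cite{gabbianelli24}. Khodak et al.\ \cite{khodak23} bound the regret over consecutive tasks by the entropy of the estimated best actions, or of the true best actions under a gap assumption. Corollary \ref{cor:mi} needs no gap and allows tasks to be interleaved, but their bounds can have a better dependence on $K$.

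General methods for model selection \cite{agarwal17} give trade-offs like (\ref{eq:exp4}), in line with the lower bound of \cite{marinov21}. The closest positive result is that of Zhang \cite{zhang26}, who obtains expected regret $\Ot(\sqrt{(S+1)KT})$ against sequences with an unknown number $S$ of switches. This corresponds to Corollary \ref{cor:graph} for a path with $x_t=t$, and we claim no novelty for that case. The overall design of our algorithm is taken from \cite{zhang26}: a slow main learner, dyadic local searches with random rates, and doubling after an accumulated improvement. Random exploration at several scales was used earlier in \cite{auer19}, and priors that strongly favour a default expert in \cite{evendar08}. What we add is the notion of width, the decomposition of arbitrary posteriors, and a joint analysis of the searches for interleaved contexts. Together these give a high-probability bound for all posteriors with the sharp dependence on $W$.

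Bandits with contexts on a graph were studied in \cite{herbster21}, where the optimal tuning uses the cut size of the comparator. Known methods that adapt to smoothness at the minimax rate assume that the mean losses are self-similar \cite{gur22,cai24}. The impossibility theorem of \cite{gur22} concerns the faster rates that are available under a margin condition. That of \cite{locatelli18} concerns smoothness in the action. Neither conflicts with Corollary \ref{cor:smooth}.

\section{Conclusion}

We have shown that bandit feedback permits PAC-Bayesian regret bounds of the full-information form for hierarchical priors. The price of not knowing the complexity of the comparator is an additive term equal to the width, and this price is necessary in the worst case.

Our results have several limitations. The factor $\iota^5$ is large, and we have not tried to reduce it. The lower bound uses three actions, so it does not settle the dependence on $K$ in the last term of (\ref{eq:main}). It also does not show that every individual prior of large width is hard. Finally, the learner in Corollary \ref{cor:smooth} is not computationally efficient, and we have not determined the price of adapting to smoothness under a margin condition.

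\begin{thebibliography}{99}
\bibitem{agarwal17} A.~Agarwal, H.~Luo, B.~Neyshabur, and R.~E. Schapire. Corralling a band of bandit algorithms. In \emph{COLT}, 2017.
\bibitem{auer02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.
\bibitem{auer19} P.~Auer, P.~Gajane, and R.~Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In \emph{COLT}, 2019.
\bibitem{cai24} C.~Cai, T.~T. Cai, and H.~Li. Transfer learning for contextual multi-armed bandits. \emph{Annals of Statistics}, 2024.
\bibitem{donsker75} M.~D. Donsker and S.~R.~S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Communications on Pure and Applied Mathematics}, 28(1):1--47, 1975.
\bibitem{evendar08} E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 2008.
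\bibitem{flynn22} H.~Flynn, D.~Reeb, M.~Kandemir, and J.~Peters. PAC-Bayesian lifelong learning for multi-armed bandits. arXiv:2203.03303, 2022.
\bibitem{foster20} D.~J. Foster, A.~Krishnamurthy, and H.~Luo. Open problem: Model selection for contextual bandits. In \emph{COLT}, 2020.
\bibitem{gabbianelli24} G.~Gabbianelli, G.~Neu, and M.~Papini. Importance-weighted offline learning done right. In \emph{ALT}, 2024.
\bibitem{gur22} Y.~Gur, A.~Momeni, and S.~Wager. Smoothness-adaptive contextual bandits. \emph{Operations Research}, 2022.
\bibitem{herbster21} M.~Herbster, S.~Pasteris, F.~Vitale, and M.~Pontil. A gang of adversarial bandits. In \emph{NeurIPS}, 2021.
\bibitem{hu22} Y.~Hu, N.~Kallus, and X.~Mao. Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. \emph{Operations Research}, 2022.
\bibitem{khodak23} M.~Khodak, I.~Osadchiy, K.~Harris, M.-F. Balcan, K.~Y. Levy, R.~Meir, and Z.~S. Wu. Meta-learning adversarial bandit algorithms. In \emph{NeurIPS}, 2023.
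\bibitem{kocak14} T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos. Efficient learning by implicit exploration in bandit problems with side observations. In \emph{NeurIPS}, 2014.
\bibitem{locatelli18} A.~Locatelli and A.~Carpentier. Adaptivity to smoothness in X-armed bandits. In \emph{COLT}, 2018.
\bibitem{marinov21} T.~V. Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. In \emph{NeurIPS}, 2021.
\bibitem{neu15} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In \emph{NeurIPS}, 2015.
\bibitem{orabona16} F.~Orabona and D.~P\'al. Coin betting and parameter-free online learning. In \emph{NeurIPS}, 2016.
\bibitem{pentina14} A.~Pentina and C.~Lampert. A PAC-Bayesian bound for lifelong learning. In \emph{ICML}, 2014.
\bibitem{rigollet10} P.~Rigollet and A.~Zeevi. Nonparametric bandits with covariates. In \emph{COLT}, 2010.
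\bibitem{seldin11} Y.~Seldin, P.~Auer, F.~Laviolette, J.~Shawe-Taylor, and R.~Ortner. PAC-Bayesian analysis of contextual bandits. In \emph{NeurIPS}, 2011.
\bibitem{seldin12} Y.~Seldin, N.~Cesa-Bianchi, P.~Auer, F.~Laviolette, and J.~Shawe-Taylor. PAC-Bayes-Bernstein inequality for martingales and its application to multiarmed bandits. \emph{JMLR Workshop and Conference Proceedings}, 26:98--111, 2012.
\bibitem{zhang26} M.~Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
\end{thebibliography}

\appendix
\section{Additional Proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $\mathcal A=\{0,+1,-1\}$ and $x_t=t$, and let $\pi_0$ always play $0$. Put $b=16e^{D/8}$ and $m=\lfloor e^D\rfloor-1\ge e^D/2$. For $\pi\in\{\pm1\}^T$, $y\in\{0,\pm1\}^T$ and $\theta\in[0,1/2]$, define
\[
Z_\pi^\theta(y)=\prod_{t=1}^T(1+\theta\pi(t)y_t).
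\]
Let $\E_\pi$ denote the average over a uniformly random $\pi\in\{\pm1\}^T$. Then $\E_\pi[Z_\pi^\theta(y)]=1$.

\emph{The prior.} Let $\Theta=\{2^{-1},\dots,2^{-m_0}\}$, where $m_0=\lceil D\rceil+2$. We claim that there are $\pi_1,\dots,\pi_m\in\{\pm1\}^T$ such that, for all $y$ and all $\theta\in\Theta$,
\begin{equation}\label{eq:cover}
\frac1m\sum_{i=1}^mZ^\theta_{\pi_i}(y)\ge\E_\pi\big[\min\{Z^\theta_\pi(y),b\}\big]-\frac1{16}.
\end{equation}
Draw them independently and uniformly. By Hoeffding's inequality for the variables $\min\{Z^\theta_{\pi_i}(y),b\}$, a given pair $(y,\theta)$ fails with probability at most
\[
\exp\big(-2m/(256b^2)\big)\le\exp\big(-2^{-16}e^{3D/4}\big).
\]
The condition on $D$ gives $2^{-17}e^{3D/4}>T\ln3$ and $2^{-18}e^{3D/4}>\frac15\ln m_0$. If $T\ge2$, then $D\ge17$ and the stronger inequality $2^{-17}e^{3D/4}>\ln m_0$ holds when $D\ge2\ln2+16$. A union bound over the $3^Tm_0$ pairs then proves the claim. If $T=1$, splitting the $\pi_i$ as evenly as possible between $+1$ and $-1$ proves it directly.

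For every smaller power of two we have $\theta T\le2^{-D-2}T\le1/16$. In that case $Z^\theta_\pi(y)\ge15/16$, so (\ref{eq:cover}) holds automatically. Thus (\ref{eq:cover}) holds for all $\theta\in\{2^{-1},2^{-2},\dots\}$.

Let the root choose the index $0$ with probability $1/2$ and each of $1,\dots,m$ with probability $1/(2m)$. Let the leaves follow the policy with the chosen index. This prior has $m+1\le e^D$ states, so it has width $D$ by Lemma \ref{lem:width}. Each of $\pi_0,\dots,\pi_m$ has divergence at most $D+1$. In particular, $R'\ge R\ge0$.

\emph{The losses.} Fix a learner. Let $\Delta$ be the largest power of two that is at most $\min\{1/8,D/(512R)\}$, where $D/0=\infty$, and let $\theta=4\Delta$. Action $0$ always has loss $1/2-\Delta$. Action $a=\pm1$ has loss $(1-a\sigma_t)/2$, where the $\sigma_t$ are independent signs drawn in advance. Under $\mathbb P_0$ the signs are fair. Under $\mathbb P_i$, for $i\ge1$, $\sigma_t$ has mean $\theta\pi_i(t)$.

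Let $n$ be the number of rounds in which the learner plays $\pm1$. Under $\mathbb P_0$ the expected regret against $\pi_0$ is $\Delta\E_0[n]$, which is at most $R$. Let $n_0=\lfloor4R/\Delta\rfloor$ and $F=\{n\le n_0\}$. By Markov's inequality, $\mathbb P_0(F)\ge3/4$.

\emph{Change of measure.} Stop the interaction when the learner selects $\pm1$ for the $(n_0+1)$th time, before it sees the loss, or after round $T$ if this never happens. The stopped interaction determines whether $F$ occurs. Let $y_t=\sigma_t$ in the rounds in which $\sigma_t$ was revealed, and let $y_t=0$ otherwise. The likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ for the stopped interaction is $Z^\theta_{\pi_i}(y)$.

For any $\pi$, the product $Z^\theta_\pi(y)$ has at most $n_0$ nontrivial factors. Under $\mathbb P_0$ each has conditional second moment $1+\theta^2$. Hence
\[
\E_0[Z_\pi^\theta(y)^2]\le e^{\theta^2n_0}\le e^{64R\Delta}\le e^{D/8},
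\qquad
\E_0[(Z^\theta_\pi(y)-b)_+]\le e^{D/8}/b=1/16 .
\]
Since $\E_\pi[\min\{Z^\theta_\pi,b\}]=1-\E_\pi[(Z^\theta_\pi-b)_+]$, inequality (\ref{eq:cover}) gives
\[
\frac1m\sum_{i=1}^m\mathbb P_i(F)\ge\mathbb P_0(F)-\frac1{16}-\frac1{16}\ge\frac58 .
\]
Choose $i$ with $\mathbb P_i(F)\ge5/8$.

\emph{The regret.} Under $\mathbb P_i$, the policy $\pi_i$ has the smallest mean loss in every round, and action $0$ is worse by $\Delta$. If $n_0\le T/2$, the learner plays action $0$ at least $T/2$ times on $F$, so $R'\ge5T\Delta/16$. If $n_0>T/2$, then $R'\ge R>T\Delta/8$. In both cases
\[
R'\ge\frac{T\Delta}{8}\ge\frac T8\min\Big\{\frac18,\frac{D}{1024R}\Big\}\ge2^{-14}\min\{T,DT/R\}.\qedhere
\]
\end{proof}

\end{document}
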